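# How Gossip Sets the Generalization Error: Matching Bounds for Non-convex Decentralized SGD with Multiple Gossip Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized SGD with multiple gossip steps (DSGD-MGS) runs $Q$ averaging rounds after each gradient step. Consider $m$ nodes with $n$ samples each, a bounded $\beta$-smooth non-convex loss, and $T$ steps of size at most $c/t$. Put $a=c\beta$. Li et al. (2025) bounded the generalization error by a quantity of order at least $T^{a/(1+a)}/(nm^{1/(2+2a)})$ and inferred a permanent gap to centralized training. We determine the worst-case generalization error up to a factor $T^{o(1)}$, for every $Q$, on rings, tori and rapidly mixing networks. The upper bound holds for all $n$, and the lower bound for $n\ge T^{a/(1+a)}$.

1) *Optimal rate.* The error is $\Gamma/(mn)$, where $\Gamma$ is an explicit function of the number of nodes that gossip reaches in $t$ iterations. It improves the bounds of Li et al. and of Le Bars et al. by polynomial factors. On a ring its exponent has four regimes.

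2) *No gap to centralization.* Centralized mini-batch SGD attains the largest worst-case error of any network, up to the same factor. On rings and tori, $\Gamma$ is non-decreasing in $Q$.

The upper bound comes from a multi-scale inequality that measures stability under the resampling of whole groups of samples.

## 1 Introduction

In decentralized training, each node takes a gradient step on its own data and then averages its model with those of its neighbors. Repeating the averaging $Q$ times interpolates between ordinary decentralized SGD and centralized mini-batch SGD. Li et al. [1, Theorem 3] analyzed this method for $\beta$-smooth losses with values in $[0,1]$. With $a=c\beta$, their generalization bound has order

$$
\frac{1}{n^{\frac{2a+2}{2a+3}}}\Big(\frac{\bar G\,T^{2a}}{m}\Big)^{\frac1{2a+3}}+\frac{T^{\frac a{1+a}}}{n\,m^{\frac1{2+2a}}},\tag{1.1}
$$

where $\bar G$ is a mean squared gradient. Bounded smooth losses are Lipschitz, so the earlier bound of Le Bars et al. [2] also applies. It is smaller than (1.1), of order

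$$
\frac{(Tm)^{\frac a{1+a}}}{mn}.\tag{1.2}
$$

Neither (1.2) nor the second term of (1.1) depends on the network or on $Q$, and neither paper gives a lower bound. This leaves two questions.

> (1) How does the worst-case generalization error depend on the topology and on the number of gossip steps?
>
> (2) Is it larger for decentralized training than for centralized mini-batch SGD?

For Question 1, let $V_t$ be the number of nodes over which information spreads in $t$ iterations. On a $d$-dimensional torus, $V_t=\min\{m,(Qt)^{d/2}\}$. Put

$$
u_t=\frac{t^a}{V_t},\qquad w_t=\frac{t^{2a}}{V_t},\qquad N_t=\max\{1,w_t\}^{\frac1{1+2a}},\qquad D_t=\min\Big\{1,\frac{u_T}{u_t}\Big\}.
$$

We prove that the worst-case error is $T^{\pm o(1)}\,\Gamma/(mn)$, where

$$
\Gamma=\min\{\Gamma_1,\Gamma_2\},\qquad \Gamma_1=(TV_T)^{\frac a{1+a}},\qquad \Gamma_2=\max_{1\le t\le T}\Big(\frac T{N_t}\Big)^aD_t .\tag{1.3}
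$$

For example, take a ring with $m=\sqrt T$, $Q=1$ and $a=2/5$. In units of $1/(mn)$, the bound (1.1) has order at least $T^{17/28}$ and (1.2) is $T^{3/7}$. The true value is $T^{1/3}$.

For Question 2, the answer is no. Centralized mini-batch SGD corresponds to $V_t\equiv m$, which gives

$$
\Gamma_{\rm c}=\min\{T^a,(Tm)^{a/(1+a)}\}.
$$

On every network, and for every $Q$, the error is $O(\Gamma_{\rm c}/(mn))$. In the example above $\Gamma_{\rm c}=T^{2/5}$, so the ring has the strictly smaller worst case.

Our contributions are:

- a generalization inequality based on group stability, valid for any algorithm (Lemma 1);
- a network-dependent bound for every gossip matrix (Theorem 1), and the upper bound (1.3) (Theorem 3), with no noise, heterogeneity or Polyak–Łojasiewicz (PL) assumption;
- a matching lower bound on the generalization error itself (Theorem 4).

## 2 Related Works

**Stability of decentralized SGD.** Hardt et al. [3] proved the rate $T^{a/(1+a)}/n$ for non-convex SGD. Richards and Rebeschini [4] and Le Bars et al. [2] propagated their perturbation recursion through a gossip matrix, and this recursion is also our starting point. Li et al. [1] used the on-average model stability of Lei and Ying [5]. Other recent work treats convex losses without Lipschitz or smoothness assumptions [6], high-probability bounds [7], Markov sampling [8] and directed networks [9]. These analyses replace one sample at a time. We also resample groups, on all scales at once. Telescoping conditional expectations along nested partitions is an idea of Bousquet et al. [10], who used it for tail bounds. We apply it to the gradient of the loss to reduce the expected error.

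**Lower bounds.** Zhang et al. [11] bounded the uniform stability of non-convex SGD from below by amplifying a perturbation with a concave quadratic. Nikolakakis et al. [12] proved an $O(T^a/n)$ upper bound for arbitrary data-independent batch schedules, and a generalization lower bound for non-Lipschitz smooth losses. Storing the training set in the iterate is a technique from stochastic convex optimization [13, 14]. We use both amplification and storage. The additional difficulty here is that the loss is bounded, so the stored data must be compressed repeatedly, in a form that survives averaging between nodes.

## 3 Background

This section defines the generalization error and group stability, relates the two, and recalls the algorithm.

### 3.1 Stability and Generalization in Decentralized Learning

Node $j\in[m]$ holds samples $Z_{1j},\dots,Z_{nj}$ from a distribution $\mathcal D_j$. All samples are independent, and together they form the dataset $S$. The model $\theta$ lies in a Euclidean space of arbitrary dimension. Write

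$$
R_j(\theta)=\mathbb E_{Z\sim\mathcal D_j}\ell(\theta;Z),\qquad R=\frac1m\sum_jR_j,\qquad R_S(\theta)=\frac1{mn}\sum_{i,j}\ell(\theta;Z_{ij}).
$$

For an output $\theta=\theta(S)$ and a position $p=(i,j)$, let $g_p=\mathbb E[R_j(\theta)-\ell(\theta;Z_p)]$. The generalization error is

$$
\epsilon_{\rm gen}=\mathbb E[R(\theta)-R_S(\theta)]=\frac1{mn}\sum_pg_p .
$$

**Definition 1 (Group stability).** Let $\theta(S)$ be square integrable. For a set $A$ of positions, put

$$
\theta_A=\mathbb E[\theta\mid Z_p,\ p\notin A],\qquad v(A)=\big(\mathbb E\|\theta-\theta_A\|^2\big)^{1/2}.
$$

The average of $v(\{p\})^2$ is, up to a factor 2, the squared $l_2$ on-average model stability of [5, 1]. The next lemma uses larger sets as well.

**Lemma 1 (Generalization via group stability).** *Let each $\ell(\cdot;z)$ be $\beta$-smooth with values in $[0,1]$. Let $\mathcal A_0,\dots,\mathcal A_J$ be partitions of a set $U$ of positions, each refining the next, from the singletons to $\{U\}$. For $A\in\mathcal A_r$, let $A'$ be the part of $\mathcal A_{r+1}$ containing it. Then*

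$$
\Big|\sum_{p\in U}g_p\Big|\le\beta\sum_{p\in U}v(\{p\})^2+\beta\sum_{r<J}\sum_{A\in\mathcal A_r}\sqrt{|A|}\,v(A)\,v(A')+\sqrt{\beta|U|}\,v(U).
$$

### 3.2 Decentralized SGD with Multiple Gossip Steps

Let $W\in[0,1]^{m\times m}$ be symmetric and doubly stochastic, and put $P=W^Q$. All nodes start from the same fixed point. Step $s=1,\dots,T$ has two parts.

- **Local update.** Each node $j$ draws $I_j^s$ uniformly from $[n]$, independently of everything else, and takes a gradient step on that sample.
- **Multiple gossip steps.** The nodes average $Q$ times with weights $W$.

Thus

$$
\theta_l^{(s)}=\sum_jP_{lj}\Big(\theta_j^{(s-1)}-\eta_s\nabla\ell\big(\theta_j^{(s-1)};Z_{I_j^sj}\big)\Big).
$$

As in [1], the output is $\theta_k^{(T)}$ for an arbitrary fixed node $k$. *Centralized mini-batch SGD* is the case $P=\mathbf 1\mathbf 1^\top/m$, which uses one sample per node in each step.

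## 4 Generalization Analysis

We first state the assumptions, then the upper and lower bounds. All proofs are in the Appendix.

### 4.1 Definition and Assumption

**Assumption 1 (Loss and step sizes).** Each $\ell(\cdot;z)$ takes values in $[0,1]$ and has a $\beta$-Lipschitz gradient. The step sizes satisfy $0\le\eta_s\le c/s$. We write $a=c\beta>0$ and take $T\ge3$.

These hypotheses are among those of [1, Theorem 3], where boundedness enters through Lemma 2 of that paper.

**Definition 2 (Volume profile and cells).** A *volume profile* with exponent $\nu\ge0$ is a continuous non-decreasing function $V:[1,T]\to[1,m]$ such that $\log V_t$ is concave in $\log t$ and $V_t/t^\nu$ is non-increasing.

A *cell system* with slack $\kappa\ge2$ is a sequence of partitions $\mathcal P_0,\dots,\mathcal P_{\lfloor\log_2m\rfloor}$ of the nodes, each refining the next, in which every part of $\mathcal P_r$ has between $2^r/\kappa$ and $2^r$ nodes. A *$t$-cell* is a part of $\mathcal P_{\lfloor\log_2V_t\rfloor}$. It has between $V_t/(2\kappa)$ and $V_t$ nodes.

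**Assumption 2 (Regular network).** There are a volume profile and a cell system with the following properties.

- **(G1)** For integers $t\in[\kappa,T]$, we have $(P^t)_{lj}\le\kappa/V_t$ for all $l,j$, and $(P^t)_{lj}\ge1/(\kappa V_t)$ when $l$ and $j$ share a $t$-cell.
- **(G2)** For $t\in[1,T]$ and each $t$-cell $B$, there is a union $B^+$ of at most $\kappa$ $t$-cells such that $\sum_{l\notin B^+}(P^h)_{lj}\le T^{-a}$ for all $j\in B$ and all integers $1\le h\le t$.

**Proposition 1 (Standard topologies).** *Assumption 2 holds in the following cases, for every $Q\ge1$.*

1. *The torus $(\mathbb Z/L\mathbb Z)^d$, $L\ge3$, with weight $1/(2d+1)$ on each node and on each of its neighbors. Here $V_t=\min\{m,(Qt)^{d/2}\}$, $\nu=d/2$ and $\kappa=O_{a,d}((\log T)^{d/2})$. The ring is the case $d=1$.*
2. *Any $W$ with spectral gap $\delta>0$, meaning that $1-\delta$ is its second largest eigenvalue modulus. Here $V_t\equiv m$, $\nu=0$ and $\kappa=\max\{4,\log(2m)/(\delta Q)\}$.*

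Our bounds match when $\kappa$ is polylogarithmic in $T$. Case 2 therefore covers centralized training (let $Q\to\infty$). It also covers expanders and lazy hypercubes with $m\le T^{O(1)}$, for every $Q$.

### 4.2 Generalization Error of DSGD-MGS

We begin with a bound that needs no regularity of the network.

**Theorem 1 (Every network).** *Under Assumption 1,*

$$
|\epsilon_{\rm gen}|\le\frac1{mn}\sum_{j=1}^m\sum_{s=1}^T\min\Big\{1,\ \frac{2aT^a}{s^{1+a}}\,(P^{T-s+1})_{kj}\Big\}\le C_a\frac{\Gamma_{\rm c}}{mn}.
$$

On a ring with $a<1/2$ and $T\le m^2$, the double sum has order $T^a$. To go below this, we bound the joint influence of all samples in a cell.

From now on, $\lesssim$ hides a factor $C(\kappa\log T)^C$, with $C$ depending only on $a$ and $\nu$.

**Theorem 2 (Group stability of DSGD-MGS).** *Let Assumptions 1 and 2 hold, let $T\ge2\kappa$, and fix the indices $I_j^s$. One can relabel the samples within each node and choose numbers $e_p\ge0$ with $\sum_pe_p\le C_a$, both independently of the data, so that the following holds. Write $e(A)=\sum_{p\in A}e_p$.*

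1. *Changing $Z_{ij}$ moves $\theta_k^{(T)}$ by $\lesssim u_T\,i^{-1-a}+e_{ij}$.*
2. *For every $t\in[1,T]$, changing any set $A$ of samples held in one $t$-cell moves $\theta_k^{(T)}$ by $\lesssim D_t+e(A)$.*

Inserting these estimates into Lemma 1 gives the main upper bound.

**Theorem 3 (Generalization error of DSGD-MGS).** *Under Assumptions 1 and 2, for all $n$,*

$$
|\epsilon_{\rm gen}|\lesssim\frac{\Gamma}{mn},
$$

*with $\Gamma$ as in (1.3).*

**Theorem 4 (Matching lower bound).** *For all $a,q,\varepsilon>0$ and $\nu\ge0$ there is $T_0$ with the following property. Let $T\ge T_0$ and $n\ge T^{a/(1+a)}$, and let $P$ satisfy Assumption 2 with exponent $\nu$ and $\kappa\le(\log T)^q$. Then for every node $k$ there are distributions $\mathcal D_j$, a loss and non-increasing step sizes satisfying Assumption 1 such that*

$$
\epsilon_{\rm gen}\ge T^{-\varepsilon}\,\frac{\Gamma}{mn}.
$$

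**Remark 1 (Why groups matter).** Up to time $t$, the data of a $t$-cell affect about $V_t$ models, each by at most $O(\log T)$. Later steps amplify this effect by at most $(T/t)^a$, while gossip dilutes it by $V_t/V_T$. The product of these two factors is $u_T/u_t$. When it is small, the whole cell moves the output only within a small ball, on which a smooth loss is nearly linear. A linear function of a short vector cannot be strongly correlated with many independent samples.

**Remark 2 (No gap to centralization).** Theorem 4 with $V_t\equiv m$ shows that centralized mini-batch SGD attains the bound $\Gamma_{\rm c}/(mn)$ of Theorem 1, up to $T^{\varepsilon}$. So no network has a larger worst-case rate. The gap reported in [1] comes from comparing (1.1) with $T^{a/(1+a)}/(mn)$, which is the bound of [3] for batch size one. By Theorem 4, that bound is false for one sample per node as soon as $m$ is a positive power of $T$.

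**Remark 3 (Effect of the gossip steps).** On a torus, both $V_t$ and $V_t/V_T$ are non-decreasing in $Q$. Hence so is $\Gamma$. This concerns the worst-case difference between test and training loss. It is compatible with the observation in [1] that more gossip improves training and test accuracy on particular tasks.

**Remark 4 (The PL condition).** In [1], $Q$ enters (1.1) through a bound on $\bar G$ that assumes the PL inequality $\|\nabla R_S\|^2\ge2\mu(R_S-R_S^*)$. Under that inequality, a gradient ascent step of size $1/\beta$ multiplies $R_S-R_S^*$ by at least $1+\mu/\beta$. A bounded $R_S$ that satisfies it everywhere is therefore constant. Our dependence on $Q$ holds without this condition.

## 5 Example: The Ring

We evaluate (1.3) on the default topology of the experiments in [1]. Let $QT\le m^2$, so that $V_t=\sqrt{Qt}$.

| Range of $a$ | $\Gamma$ |
|---|---|
| $a\le\frac14$ | $T^a$ |
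| $\frac14<a<\frac12$ | $\min\Big\{T^a,\ \max\big\{(T^3Q)^{\frac a{2+4a}},\ T^{2a-\frac12}Q^{\frac{1-2a}{8a-2}}\big\}\Big\}$ |
| $a\ge\frac12$ | $\min\big\{T^a,\ (T^3Q)^{\frac a{2+2a}}\big\}$ |

In the first two rows $u_T\le1$, so $\Gamma=\Gamma_2$. In the first row $N_T=1$, so $t=T$ is a maximizer. In the second, the maximand of $\Gamma_2$ increases up to $t_*=Q^{1/(4a-1)}$ and is a power of $t$ afterwards, so the maximum is at $\min\{t_*,T\}$ or at $T$. In the third row $D_1=N_1=1$, so $\Gamma_2=T^a$.

For $Q=1$, the exponent of $T$ is successively

$$
a,\qquad\frac{3a}{2+4a},\qquad2a-\frac12,\qquad\frac{3a}{2+2a},
$$

with transitions at $a=\frac14$, $\frac{1+\sqrt{33}}{16}$ and $\frac12$. For $\frac14<a<\frac12$, the centralized value $T^a$ is reached exactly when $Q\ge T^{4a-1}$.

## 6 Conclusion

We determined the worst-case generalization error of DSGD-MGS for bounded smooth non-convex losses on regular networks, up to a factor $T^{o(1)}$. It depends on how far gossip spreads at every time scale, and it is largest for centralized training.

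**Limitation.** The lower bound is a worst case over the hypotheses of Assumption 1. It uses a very high dimension, node-dependent distributions, and step sizes that equal $c/s$ only after an initial phase. For networks outside Assumption 2 we prove only Theorem 1. We do not study optimization error.

# Appendix

Replacing $\ell(\theta;z)$ by $\ell(\theta/\sqrt\beta;z)$ and $\eta_s$ by $\beta\eta_s$, we assume throughout that $\beta=1$ and $\eta_s\le a/s$. For $g=\nabla\ell(\theta;z)$, smoothness gives $1\ge\ell(\theta+g;z)-\ell(\theta-g;z)\ge\|g\|^2$. So all gradients have norm at most 1.

We also use $\Gamma\ge1$. This holds because $\Gamma_1\ge1$ and $\Gamma_2\ge(T/N_T)^a\ge1$.

## A Proof of the Upper Bounds

### A.1 Proof of Lemma 1

For $p=(i,j)$ let $\bar\ell_p=R_j-\ell(\cdot;Z_p)$, which is 2-smooth. Write $\theta_p=\theta_{\{p\}}$. Since $\theta_p$ is independent of $Z_p$, we have $\mathbb E\bar\ell_p(\theta_p)=0$. Expanding at $\theta_p$ gives

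$$
\big|g_p-\mathbb E\langle\nabla\bar\ell_p(\theta_p),\theta-\theta_p\rangle\big|\le v(\{p\})^2 .
$$

For $p\in A\in\mathcal A_r$ with $r<J$, put $G_{p,r}=\nabla\bar\ell_p(\theta_A)-\nabla\bar\ell_p(\theta_{A'})$. Put $G_{p,J}=\nabla\bar\ell_p(\theta_U)$. Then $\nabla\bar\ell_p(\theta_p)=\sum_{r\le J}G_{p,r}$.

Fix $A\in\mathcal A_r$. For $p\in A$, the vector $G_{p,r}$ has mean zero over $Z_p$, and neither $\theta_p$ nor $\theta_A$ depends on $Z_p$. Hence

$$
\sum_{p\in A}\mathbb E\langle G_{p,r},\theta-\theta_p\rangle=\mathbb E\Big\langle\sum_{p\in A}G_{p,r},\ \theta-\theta_A\Big\rangle .\tag{A.1}
$$

Given the samples outside $A$, the vectors $G_{p,r}$, $p\in A$, are independent and centered. Their conditional second moments are at most $\|\theta_A-\theta_{A'}\|^2$ if $r<J$, and at most 1 if $r=J$. Also

$$
\mathbb E\|\theta_A-\theta_{A'}\|^2=v(A')^2-v(A)^2\le v(A')^2 .
$$

By Cauchy–Schwarz, (A.1) is at most $\sqrt{|A|}\,v(A')v(A)$ in absolute value if $r<J$, and at most $\sqrt{|U|}\,v(U)$ if $r=J$. Summing over $r$ and $A$ proves the lemma. ∎

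### A.2 Proof of Theorem 1

Fix the indices and run the algorithm on two datasets. Let $\delta_l^s$ be the distance between the two models of node $l$ after step $s$. Let $\chi_j^s=1$ if node $j$ draws a changed sample in step $s$, and $\chi_j^s=0$ otherwise. As in [2, 3, 4], coordinatewise,

$$
\delta^s\le P\big((1+a/s)\delta^{s-1}+(2a/s)\chi^s\big).
$$

Since $\prod_{r=s+1}^t(1+a/r)\le(t/s)^a$, for integers $1\le t'\le t$ we get

$$
\delta^t\le\Big(\frac t{t'}\Big)^aP^{t-t'}\delta^{t'}+2at^a\sum_{s=t'+1}^ts^{-1-a}P^{t-s+1}\chi^s .\tag{A.2}
$$

The same holds for $t'=0$ with the first term omitted. Thus changing the sample at $p=(i,j)$ moves the output by at most

$$
\Delta_p=2aT^a\sum_{s:\,I_j^s=i}s^{-1-a}(P^{T-s+1})_{kj}.\tag{A.3}
$$

Exchanging $Z_p$ with an independent copy gives $|g_p|\le\min\{1,\Delta_p\}$. The first inequality of the theorem follows from the subadditivity of $\min\{1,\cdot\}$, after averaging over the indices.

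By concavity and $\sum_j(P^h)_{kj}=1$, the double sum is at most $m\sum_s\min\{1,2aT^as^{-1-a}/m\}$. The second inequality now follows from the integral comparison

$$
\sum_{s\ge1}\min\{1,xs^{-1-a}\}\le(1+1/a)\min\{x,x^{1/(1+a)}\}.\qquad∎\tag{A.4}
$$

### A.3 Proof of Theorem 2

Let $e_p$ be the part of (A.3) coming from steps $s>T/2$. Then $\sum_pe_p=2aT^a\sum_{T/2<s\le T}s^{-1-a}\le C_a$. By (G1),

$$
(P^h)_{kj}\le2^\nu\kappa/V_T\qquad(T/2\le h\le T).\tag{A.5}
$$

*Part 1.* Let $\mu_{ij}=\sum_{s:I_j^s=i}s^{-1-a}$, and relabel the samples so that $\mu_{1j}\ge\mu_{2j}\ge\cdots$. The first $N$ steps use at most $N$ samples of node $j$. Hence

$$
\sum_{i>N}\mu_{ij}\le\sum_{s>N}s^{-1-a}\qquad(N\ge0).
$$

Taking $N=\lfloor i/2\rfloor$ gives $\mu_{ij}\le C_ai^{-1-a}$. Now (A.3) and (A.5) give $\Delta_{ij}\lesssim u_Ti^{-1-a}+e_{ij}$.

*Part 2.* Every model stays within $a(1+\log T)$ of the starting point, so $\delta_l^s\lesssim1$ always. This settles the case $t>T/2$, where $D_t\ge2^{-\nu}$.

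Let $t\le T/2$ and $t'=\lfloor t\rfloor$, and let $B$ be the $t$-cell holding $A$. By (A.2) and (G2),

$$
\sum_{l\notin B^+}\delta_l^{t'}\le2aT^a\sum_ss^{-1-a}\,|B|\,T^{-a}\lesssim V_t .
$$

Since $|B^+|\le\kappa V_t$, it follows that $\sum_l\delta_l^{t'}\lesssim V_t$. Apply (A.2) from $t'$ to $T$, using (A.5) for the first term and for the steps $s\le T/2$:

$$
\delta_k^T\lesssim\Big(\frac Tt\Big)^a\frac{V_t}{V_T}+T^a\sum_{s>t'}s^{-1-a}\frac{|B|}{V_T}+e(A)\lesssim\frac{u_T}{u_t}+e(A).
$$

Together with $\delta_k^T\lesssim1$, this is the claim. ∎

### A.4 Proof of Theorem 3

If $w_T\le1$, then $\Gamma=T^a$ and Theorem 1 suffices. It also suffices if $T<2\kappa$. So assume $T\ge2\kappa$ and $V_T<T^{2a}$. Then

$$
\sqrt{N_TV_T}=(T/N_T)^a\le\Gamma_2 .\tag{A.6}
$$

Fix the indices and relabel as in Theorem 2. It is enough to show $|\sum_pg_p|\lesssim\Gamma$.

Let $\Lambda=B^+$, where $B$ is the $T$-cell of $k$. By (A.3), (G2) and the symmetry of $P$, the samples outside $\Lambda$ have $\sum_p\Delta_p\le C_a$. We may therefore ignore them.

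**Step 1: the bound $\Gamma_1$.** The estimate $\Delta_{ij}\lesssim u_Ti^{-1-a}+e_{ij}$ and (A.4) give

$$
\sum_p|g_p|\lesssim1+V_T\,u_T^{1/(1+a)}=1+\Gamma_1 .
$$

**Step 2: reduction to groups.** We turn to $\Gamma_2$. The samples in $\Lambda$ with $i>N_T$ contribute $\lesssim1+V_Tu_TN_T^{-a}\lesssim\Gamma_2$ to $\sum_p|g_p|$. The others are covered by the disjoint sets

$$
U=\{(i,j):\ N\le i<2N,\ i\le n,\ j\in B\},
$$

where $N\le N_T$ is a power of two and $B\subset\Lambda$ is a $T$-cell. There are $\lesssim1$ such sets, so we treat one of them.

Partition $U$ on the scales $M=1,2,4,\dots,N2^{\lfloor\log_2V_T\rfloor}$, discarding empty parts.

- For $M\le N$, a part is a dyadic interval of $M$ labels at one node.
- For $M=N2^r$, a part consists of the positions of $U$ in one cell of $\mathcal P_r$.

There are $O_a(\log T)$ scales. Scale $M$ has $\lesssim NV_T/M$ parts, each with at most $M$ elements and at most $2\kappa$ children. Since $v(A)\le v(A')$, Lemma 1 gives

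$$
\Big|\sum_{p\in U}g_p\Big|\lesssim\sum_M\sqrt M\sum_{A\text{ at scale }M}v(A)^2+\sqrt{|U|}\,v(U).\tag{A.7}
$$

The last term is $\lesssim\Gamma_2$, by $v(U)\lesssim1$ and (A.6).

**Step 3: one scale.** If $M\le NV_1$, put $t=1$. Otherwise choose $t$ with $V_t=M/N$. Every part $A$ at scale $M$ lies in one $t$-cell. The Efron–Stein inequality $v(A)^2\le\sum_{p\in A}v(\{p\})^2$ and the two parts of Theorem 2 give

$$
v(A)\lesssim\bar v+e(A),\qquad\bar v=\min\big\{\sqrt M\,u_TN^{-1-a},\ D_t\big\}.
$$

The terms $e(A)$ contribute $\lesssim\sqrt M\sum_Ae(A)^2\lesssim\sqrt{N_TV_T}\le\Gamma_2$ to (A.7). The remaining contribution is $\lesssim NV_T\bar v^2/\sqrt M$. Using $D_t\le u_T/u_t$,

$$
\frac{NV_T}{\sqrt M}\,\bar v\le T^a\min\Big\{N^{-a},\ \frac N{\sqrt M\,u_t}\Big\}\le\Big(\frac T{N_t}\Big)^a .
$$

The last inequality is clear if $N\ge N_t$, which includes the case $t=1$. Otherwise $M=NV_t$ and $w_t=N_t^{1+2a}$, so the second entry of the minimum equals $\sqrt{N/w_t}\le N_t^{-a}$.

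Multiplying by $\bar v\le D_t$ bounds the contribution by $(T/N_t)^aD_t\le\Gamma_2$. ∎

## B Proof of the Lower Bound

The loss makes the nodes record their first $N$ samples and amplify the record at almost the maximal rate. To keep the norm bounded, the record is repeatedly *folded* into one vector per cell. All nodes of a cell write in the same direction, so their contributions add up under gossip. A final term rewards the recorded samples.

We use Wells's extension theorem in the following form.

**Lemma 2 ([15, Theorem 3.4]).** *Let $E$ be a subset of a Hilbert space and let $K>0$. Suppose that $F:E\to\mathbb R$ and a vector field $G$ on $E$ satisfy*

$$
F(x')-F(x)-\tfrac12\langle G(x)+G(x'),x'-x\rangle\le\tfrac K4\|x-x'\|^2-\tfrac1{4K}\|G(x)-G(x')\|^2
$$

*for all $x,x'\in E$. Then $F$ extends to the whole space with $K$-Lipschitz gradient and $\nabla F=G$ on $E$.*

### B.1 Parameters

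Fix $0<\varepsilon<1/(5+5a)$ and let $b=\lceil T^\varepsilon\rceil$. The constants $C,c_0,c_1$ depend only on $a$ and $\nu$. We take $T$ large enough that every fixed constant, and every fixed power of $\kappa\log T$, that occurs is smaller than $b$. We prove

$$
mn\,\epsilon_{\rm gen}\ge b^{-C}\,\Gamma,
$$

which gives Theorem 4 after rescaling $\varepsilon$.

Both $\log u_t$ and $\log w_t$ are convex in $\log t$. So on any interval, $u$ and $w$ attain their maxima at an endpoint. Also $u_1=w_1\le1$. Choose integers $N\le t^\circ\le T$ as follows.

- If $u_T\ge1$, let $N=t^\circ=\lceil u_T^{1/(1+a)}\rceil$. Here $u_t\le u_T$ for all $t$.
- If $u_T<1$, let $t^\circ$ be the integer part of a maximizer in $\Gamma_2$, and let $N=\lceil N_{t^\circ}\rceil$. Here $u_t\le1$ and $w_t\le t^a$ for all $t$.

Put $\bar u=\max\{u_{t^\circ},u_T\}$ and $\lambda=\bar uN^{-1-a}$. In both cases,

$$
\lambda\le1,\qquad w_{t^\circ}\le N^{1+2a},\qquad N\le\lceil T^{\frac a{1+a}}\rceil\le n,\qquad\Big(\frac TN\Big)^a\frac{u_T}{\bar u}\ge\frac\Gamma C .\tag{B.1}
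$$

Moreover, $N>1$ implies $w_T>1$, that is, $V_T<T^{2a}$.

Define

$$
t_0=b^2N,\qquad t_1=\min\{b^3t^\circ,\lfloor T/b\rfloor\},\qquad t_i=b^{i-1}t_1 .
$$

Let $J$ be the largest index with $t_J\le T/b$. Then $t_1\ge bt_0$, $1\le J\le1/\varepsilon$ and $t_J>T/b^2$. Let $B^*$ be the $t_J$-cell of $k$. The step sizes are

$$
\eta_s=a/N\quad(s\le N),\qquad\eta_s=a/\max\{s,t_0\}\quad(s>N).
$$

Let $a'=(1-\varepsilon)a$ and $\varrho=b^{-4}$. A small constant $c_1\le1$ and a number $\alpha=b^{-C}\le\varrho$ are fixed in Section B.3. For $1\le i\le J$, put

$$
r_i=\Big(\frac{c_1}{\kappa^2}\Big)^i\,\frac{\alpha\,(t_i/t_0)^{a'}}{\lambda NV_{t_i}} .
$$

Then

$$
b^{-3a-1}\,\alpha\,\frac{u_{t_i}}{\bar u}\le r_i\le\alpha\,\frac{u_{t_i}}{\bar u}\le(2b)^\nu\alpha .\tag{B.2}
$$

The last inequality uses $t_i\ge t^\circ/(2b)$ and $u_t\le\bar u$ on $[t^\circ,T]$. We take $\alpha$ small enough that $r_i\le\varrho$.

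### B.2 The distributions and the loss

**Data and code.** Let $H$ be a large integer. A sample of node $j$ is $z=(j,\iota,\sigma)$, where the identifier $\iota\in[H]$ and the sign $\sigma\in\{\pm1\}$ are uniform and independent.

For a cell $B$ and a pattern $X\in\{0,\pm1\}^{B\times[H]}$, let $\pi_X$ be the product distribution on $\{\pm1\}^{B\times[H]}$ with mean $\lambda X$. Its Hellinger embedding

$$
\Phi_B(X)=\big(\sqrt{\pi_X(y)}\big)_y
$$

is a unit vector. Patterns on larger sets are restricted to $B$ when needed.

Inner products of these vectors factor over the coordinates. Each factor lies in $[1-\lambda^2,1]$, and equals 1 where the patterns agree. Since $1-\prod\rho_i\le\sum(1-\rho_i)$ for $\rho_i\in[0,1]$,

$$
\begin{aligned}
\|\Phi_B(X)-\Phi_B(X')\|^2&\le2\lambda^2\,\#\{(j,\iota):X_{j\iota}\ne X'_{j\iota}\},\\
\|\Phi_B(X)-\Phi_B(X')\|^2&\le\sum_{B'}\|\Phi_{B'}(X)-\Phi_{B'}(X')\|^2
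\end{aligned}\tag{B.3}
$$

for every partition of $B$ into cells $B'$.

**Model.** The model is $\theta=(\tau,x)$, started at zero. Here $\tau\in\mathbb R$ is a clock and $x=(x^0,\dots,x^J)$. Level 0 is $x^0\in\mathbb R^{B^*\times[H]}$. Level $i\ge1$ has one block $x_B^i$, in the space of $\Phi_B$, for each $t_i$-cell $B\subset B^*$.

For a $t_i$-cell $B\subset B^*$, say that *$x^{i-1}$ encodes $X$ on $B$* in the following cases.

- For $i=1$: for all $(j,\iota)\in B\times[H]$, we have $X_{j\iota}x^0_{j\iota}\ge4\lambda r_1$ if $X_{j\iota}\ne0$, and $|x^0_{j\iota}|\le2\lambda r_1$ otherwise.
- For $i>1$: for each $t_{i-1}$-cell $B'\subset B$, we have $x_{B'}^{i-1}=\omega_{B'}\Phi_{B'}(X)$ with $\omega_{B'}\ge r_i$.

Unit vectors satisfy $\|\omega\Phi-\omega'\Phi'\|^2\ge\omega\omega'\|\Phi-\Phi'\|^2$. So by (B.3), if level $i-1$ of $x$ and of $x'$ encode $X$ and $X'$ on $B$, then

$$
r_i\|\Phi_B(X)-\Phi_B(X')\|\le\|x-x'\| .\tag{B.4}
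$$

**Folding functions.** Let $E_{i,B}$ be the set of $x$ such that $x^{i-1}$ encodes some $X$ on $B$ and $x_B^i=\omega\Phi_B(X)$ with $0\le\omega\le r_i$. On this set prescribe the value $r_i\omega$. Prescribe the gradient to be $r_i\Phi_B(X)$ in the block $x_B^i$ and zero elsewhere. By (B.4), this is well defined.

The left side in Lemma 2 equals $\frac14r_i(\omega'-\omega)\|\Phi_B(X)-\Phi_B(X')\|^2$, which is at most $\frac14\|x-x'\|^2$ by (B.4). For $K=2$, the right side is at least $\frac38\|x-x'\|^2$. So there is a 2-smooth extension $F_{i,B}$. (If $E_{i,B}$ misses the ball $\|x\|\le\varrho$, take $F_{i,B}=0$ instead.)

**Phases.** Each phase has a core set of steps and a function of $x$ and $z=(j,\iota,\sigma)$.

| Phase | Core | Function on the ball $\lVert x\rVert\le\varrho$ |
|---|---|---|
| record | $(0,N]$ | $c_0\alpha\sigma x^0_{j\iota}$ |
| amplify $i$, for $0\le i<J$ | $(4t_i,t_{i+1}]$ | $\frac12\lVert x^i\rVert^2$ |
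| fold $i$, for $1\le i\le J$ | $(2t_i,3t_i]$ | $c_0F_{i,B}(x)$, with $B$ the $t_i$-cell of $j$ |
| read | $(4t_J,T]$ | $\frac12c_0\sigma\sum_yy_{j\iota}(x^J_y)^2$ |

The record, fold and read functions are zero for $j\notin B^*$.

We extend each function to a 1-smooth function $f$ on the whole space, with $|f|\le\varrho^2$ and $\|\nabla f\|\le\varrho$.

- For an amplifier, use $\int_0^{\|x^i\|}\min\{r,(2\varrho-r)_+\}\,dr$.
- Each other function is $c_0F$, where $F$ is 2-smooth and has $|F|\le\varrho^2$ and $\|\nabla F\|\le\varrho$ at some point of the ball. Hence $|F|\le13\varrho^2$ and $\|\nabla F\|\le7\varrho$ for $\|x\|\le2\varrho$. Multiply by a fixed smooth function of $\|x\|/\varrho$ that equals 1 on $[0,1]$ and 0 on $[2,\infty)$. A small enough $c_0\le1/a$ gives the required bounds.

**The loss.** Let $\phi(s)=\sum_{r\le s}\eta_r$ and $\zeta=a/(4b^2)$. To a phase with core $(s_0,s_1]$ attach a smooth gate $\gamma:\mathbb R\to[0,1]$. It equals 1 within distance $\zeta$ of $[\phi(s_0),\phi(s_1)]$, vanishes beyond distance $2\zeta$, and satisfies $|\gamma'|\le C/\zeta$ and $|\gamma''|\le C/\zeta^2$. These intervals are at least $a/4$ apart, so the gates have disjoint supports.

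Fix a smooth compactly supported $\psi$ with $\psi(\tau)=\tau$ on $[-1,1]$, and define

$$
\ell(\tau,x;z)=\frac12-\frac{\psi(\tau)}b-(1-\varepsilon)\sum_{\text{phases}}\gamma(b\tau)\,f(x;z).
$$

This loss takes values in $[0,1]$. Its gradient has Lipschitz constant at most

$$
(1-\varepsilon)(1+Cb^3\varrho+Cb^6\varrho^2)+C/b\le1 .
$$

So Assumption 1 holds.

### B.3 The trajectory

**Clock.** While $|\tau|\le1$, a local update increases $b\tau$ by $\eta_s(1\pm Cb^{-4})$. Gossip takes convex combinations. By induction, for every outcome, node and time,

$$
|b\tau_l^{(s)}-\phi(s)|\le Cb^{-4}\phi(s)\le\zeta,\qquad|\tau_l^{(s)}|\le1 .
$$

So a gate equals 1 at all nodes during its core steps.

Call step $s$ *active* for a phase if $\phi(s-1)$ is within $3\zeta$ of $[\phi(s_0),\phi(s_1)]$. In all other steps its gate vanishes at all nodes. Different phases have disjoint sets of active steps. The active record steps lie in $(0,2N]$. For the other phases, the active steps lie in $(0.9s_0,1.1s_1]$, and those outside the core have total step size at most 1.

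Amplify $i$ multiplies level $i$ at each node by $1+(1-\varepsilon)\eta_s\gamma$ before gossip. Expand the gossip recursion as a sum over paths. Then the whole phase multiplies the weight of every path by a factor in

$$
\big[C^{-1}(t_{i+1}/t_i)^{a'},\ C(t_{i+1}/t_i)^{a'}\big].\tag{B.5}
$$

**Good event.** Let $\mathcal G$ be the event that, at each node of $B^*$, the $n$ identifiers are distinct and no sample is drawn more than $b$ times in steps $1,\dots,2N$. Work on $\mathcal G$. Call a sample held in $B^*$ *recorded* if it is drawn in steps $1,\dots,N$. There are at least $|B^*|N/b$ recorded samples. Put $X_{j\iota}=\sigma$ if $(j,\iota,\sigma)$ is recorded, and $X_{j\iota}=0$ otherwise.

Steps 1–3 below form one induction over time. Steps 1 and 2 describe the iterates provided that all earlier ones have $\|x\|\le\varrho$. Step 3 shows that this condition persists.

**Step 1: level 0 encodes $X$.** Consider the state just before an active step of fold 1, and nodes $l,j$ in one $t_1$-cell in $B^*$. Each record update has been multiplied by $P$ between $t_1$ and $4t_1$ times. Put

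$$
K_0=\frac{\alpha(t_1/t_0)^{a'}}{NV_{t_1}}=\frac{\kappa^2\lambda r_1}{c_1}.
$$

By (G1) and (B.5), a recorded sample $(j,\iota,\sigma)$ has, at node $l$,

$$
\sigma x^0_{j\iota}\ge K_0/(C\kappa)\ge4\lambda r_1
$$

for small $c_1$. Any other coordinate receives at most $b$ updates, each with step size $a/(b^2N)$. So it satisfies $|x^0_{j\iota}|\le C\kappa K_0/b\le2\lambda r_1$. Hence every node in $B^*$ encodes $X$ on its own $t_1$-cell.

**Step 2: each fold preserves the encoding.** Suppose that during fold $i$, every node in $B^*$ encodes $X$ on its own $t_i$-cell. We claim that at every node $l$, and for every $t_i$-cell $B\subset B^*$,

$$
x_B^i=\omega_{l,B}\Phi_B(X),\qquad\omega_{l,B}\ge0,\qquad\sum_B\omega_{l,B}\le r_i .
$$

This holds initially, with $\omega=0$. While it holds, each node $l\in B$ lies in $E_{i,B}$. Its local update adds $(1-\varepsilon)c_0\eta_s\gamma r_i$ to $\omega_{l,B}$ and leaves the rest of $x$ unchanged. Gossip preserves this form. The active steps have total size at most $a$, and $c_0\le1/a$, so the claim follows.

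Let $i<J$, and consider the state just before an active step of fold $i+1$. Every node of $B$ has added at least $r_i/C$ to its coefficient during the core of fold $i$. These additions have since been multiplied by $P$ between $t_{i+1}$ and $4t_{i+1}$ times. By (G1) and (B.5), each node $l$ in the $t_{i+1}$-cell containing $B$ has

$$
\omega_{l,B}\ge\frac{r_i\,b^{a'}|B|}{C\kappa V_{t_{i+1}}}\ge\frac{r_i\,b^{a'}V_{t_i}}{C\kappa^2V_{t_{i+1}}}\ge r_{i+1}
$$

for small $c_1$. This is the encoding required for fold $i+1$.

**Step 3: the iterates stay in the ball.** Up to time $t_0$, we have $\|x^0\|\le C\alpha$. At times $s\in[t_0,2t_1]$, amplification has multiplied each path weight by at most $(s/N)^a$. So by (G1) and the definition of $\mathcal G$,

$$
\|x^0\|_1\le C\alpha\Big(\frac sN\Big)^a,\qquad\|x^0\|_\infty\le\frac{Cb\kappa\alpha}{NV_s}\Big(\frac sN\Big)^a .
$$

Since $s\le2b^3t^\circ$, we have $w_s\le(2b^3)^{2a}\max\{w_1,w_{t^\circ}\}$. With (B.1), this gives

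$$
\|x^0\|^2\le Cb\kappa\alpha^2w_sN^{-1-2a}\le b^C\alpha^2 .
$$

After time $2t_1$, level 0 is only averaged.

Level $i\ge1$ has norm at most $r_i$ during its fold. The following amplify or read phase increases the largest norm over the nodes by a factor of at most $b^{2a}$. By (B.2), altogether $\|x\|\le b^C\alpha$, with $C$ independent of $\alpha$. We choose $\alpha=\varrho b^{-C}$, which closes the induction.

### B.4 The generalization gap

At time $T$ the read gate equals 1 and all other gates vanish, for every outcome. The read function is odd in $\sigma$, so its population mean is zero. Therefore

$$
mn\big(R-R_S\big)(\theta_k^{(T)})=(1-\varepsilon)\sum_pf_{\rm read}\big(x_k^{(T)};Z_p\big).\tag{B.6}
$$

**On the good event.** Fix an outcome in $\mathcal G$. For a sample $Z_p=(j,\iota,\sigma)$ with $j\in B^*$, put $Y_p=\sigma y_{j\iota}$. A read update on this sample multiplies the coordinate $x^J_y$ by $1+(1-\varepsilon)c_0\eta_s\gamma Y_p$. So at node $k$ and time $T$,

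$$
x^J_y=\sqrt{\pi_X(y)}\;\Pi(Y),
$$

where $\Pi$ is a polynomial with non-negative coefficients. Its constant term $\omega$ is the coefficient that fold $J$ followed by gossip alone would produce. We have $|B^*|\ge b^{-C}V_T$ and $u_{t_J}\ge b^{-2a}u_T$. So (G1) and (B.2) give

$$
\omega\ge\frac{r_J|B^*|}{C\kappa V_T}\ge b^{-C}\,\frac{u_T}{\bar u}.
$$

Under $\pi_X$, the $Y_p$ are independent signs. They have mean $\lambda$ for recorded samples and mean 0 otherwise. Every monomial in them therefore has non-negative expectation, and

$$
f_{\rm read}\big(x_k^{(T)};Z_p\big)=\frac{c_0}2\,\mathbb E_{\pi_X}\big[Y_p\,\Pi(Y)^2\big]\ge\frac{c_0}2\,\omega^2\,\mathbb E_{\pi_X}Y_p .
$$

Summing over $p$ and using (B.1), we find that (B.6) is at least

$$
\frac{\omega^2\lambda|B^*|N}{Cb}\ge b^{-C}\Big(\frac{u_T}{\bar u}\Big)^2\bar uN^{-a}V_T=b^{-C}\Big(\frac TN\Big)^a\frac{u_T}{\bar u}\ge b^{-C}\,\Gamma .
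$$

**Off the good event.** The quantity (B.6) is always at least $-nV_T$. Identifiers collide with probability at most $mn^2/H$, which we make negligible by the choice of $H$.

A sample can be drawn more than $b$ times in the first $2N$ steps only if $N>1$, and then $V_T<T^{2a}$. By a union bound and $N\le n$, the probability of this event, multiplied by $nV_T$, is at most

$$
(nV_T)^2\binom{2N}bn^{-b}\le V_T^2N^2\,\frac{2^b}{b!}.
$$

This is smaller than any fixed power of $1/T$. Since $\Gamma\ge1$, taking expectations in (B.6) gives $mn\,\epsilon_{\rm gen}\ge b^{-C}\Gamma$. This proves Theorem 4. ∎

## C Proof of Proposition 1

**Cells.** Let $g=\lceil\log_2L\rceil$. Pull back the dyadic intervals of length $2^i$ under the map $x\mapsto\lfloor2^gx/L\rfloor$ on $\{0,\dots,L-1\}$, and discard empty sets. This gives nested partitions into intervals with between $2^{i-1}$ and $2^i$ points.

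On the torus, take products and coarsen one coordinate at a time, in cyclic order. Cells of level $r$ then have between $2^{r-d}$ and $2^r$ nodes. Each side of a $t$-cell has length between $\frac18\min\{L,\sqrt{Qt}\}$ and $2\sqrt{Qt}$.

**Torus.** Let $h=Qt$. The eigenvalues of $W$ are $(1+2\sum_i\cos\xi_i)/(2d+1)$, for $\xi\in\frac{2\pi}L\mathbb Z^d\cap(-\pi,\pi]^d$. Their moduli are at most $e^{-|\xi|^2/C}$. Fourier inversion gives

$$
(W^h)_{lj}\le m^{-1}\big(1+CL/\sqrt h\big)^d\le C/V_t .
$$

The local central limit theorem [16, Chapter 2] says that the $h$-step probabilities of the corresponding walk on $\mathbb Z^d$ differ from the Gaussian density of the same covariance by $o(h^{-d/2})$, uniformly. So for $h\ge C$, they are at least $h^{-d/2}/C$ on $[-2\sqrt h,2\sqrt h]^d$. If $l$ and $j$ share a $t$-cell, this box contains at least $\max\{1,\sqrt h/L\}^d$ lifts of $l-j$. Hence $(W^h)_{lj}\ge1/(CV_t)$, which proves (G1).

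By Hoeffding's inequality, a walk of at most $Qt$ steps ends at $\ell_\infty$-distance more than $\sqrt{2Qt\log(2dT^a)}$ from its start with probability at most $T^{-a}$. The neighborhood of a $t$-cell of this radius meets $O_{a,d}((\log T)^{d/2})$ $t$-cells. This proves (G2).

**Spectral gap.** Use the cells above with $d=1$ and $L=m$. For $t\ge\kappa$,

$$
|(P^t)_{lj}-1/m|\le e^{-\delta Qt}\le1/(2m),
$$

which gives (G1). There are at most four $t$-cells, so (G2) holds with $B^+=[m]$. ∎
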